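# Two Birds Can Cost More Than Two Stones: The Optimal Trade-off Between Communication, Privacy and Accuracy in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in distributed learning must keep their messages short and protect each of their records. Known optimal rates suggest that the two requirements together cost no more than the harder one. We show that this fails once a client holds many records, and we determine what replaces it. Suppose each client has $L$ records, sends $B$ bits, and requires record-level $(\epsilon,\delta)$-differential privacy. On every high-dimensional finite domain, with sufficiently many clients, the minimax error of averaging is the error under the bit budget alone plus $\max\{1,L\epsilon/B\}$ times the error under privacy alone. This holds for fully interactive protocols, up to a factor of four in $B$ and logarithmic factors in the domain size and $1/\delta$. The exponent of the first logarithm is optimal. We also find the rate for every $\ell_p$ clipping rule up to logarithms, and for distribution estimation up to constants. For learning a distribution on $d$ symbols, and for a convex learning problem, $O(d)$ clients can suffice under either constraint while $\Omega(d^{3/2}/\log d)$ are needed under both.

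**Index Terms:** Distributed Learning, Quantization, Differential Privacy, Minimax Rates

## I. Introduction

In distributed learning, a server repeatedly averages vectors that clients compute from their data. Uploads are expensive, so the vectors are quantized. Uploads also reveal information about individual records, so the vectors are randomized. Both operations reduce accuracy.

Yan, Li, Wu and Song [1] proposed that one randomized quantizer should serve both purposes. In their setting, a client averages a batch of clipped gradients and protects each record against the server. The error of their scheme is a privacy term plus a quantization term. Their work leaves open what the best possible trade-off is, and whether it always has this additive form.

We answer both questions. Let $R_{\rm com}(B)$ be the optimal mean squared error with $B$ bits per client, $R_{\rm priv}$ the optimal error under privacy, and $R(B)$ the optimal error under both. With $L$ records per client, Theorem 1 gives the precise form of the law

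$$R(B)\ \approx\ R_{\rm com}(B)+R_{\rm priv}\cdot\max\Big\{1,\frac{L\epsilon}{B}\Big\}.\tag{1}$$

The upper bound comes from a scheme that makes any quantizer private. The lower bound rests on the observation that privacy limits the usefulness of *each bit*, as well as the total information released.

For $\ell_p$ clipping with $p\ge2$, which includes the rule used in [1], the additive picture is correct up to logarithms. For every $p<2$ it fails by a polynomial factor. It also fails for distribution estimation and for convex learning.

## II. Related Work

Quantized SGD [2] was combined with binomial noise in [3], [1]. With one record per client, Chen, Kairouz and Özgür [4] proved that the more stringent constraint determines the error of mean and frequency estimation. Private mechanisms can also be compressed in general [5], [6]. Bounds given by a maximum of separate terms appear for Euclidean convex learning with many records per client [7], and for linear recovery on a Euclidean ball [8].

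Distribution estimation with many samples per client has been studied under a bit budget [9], [10] and under user-level privacy [11]. Nikolov and Tang [12] identified the parameter $\Gamma$ that governs private unbiased mean estimation on an arbitrary domain. To our knowledge, the product term in (1) is new. Corollary 1 shows that it cannot be obtained by taking the larger of two separate lower bounds.

Our schemes use the projection mechanism [13], count sketches [14], the privacy blanket idea [15], and refinement in stages as in [9], [10]. A noisy estimate followed by a residual also appears in [8], where the residual travels over a secret link. Our lower bounds use the van Trees method [16], applied to distributed problems in [17], [19]. Fisher information is known to be controlled by mutual information when the score is sub-Gaussian [18]. We show that privacy can replace that assumption. The example in Theorem 2 uses a fingerprinting prior, in the spirit of [20].

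## III. Problem Formulation

There are $N$ clients. Client $i$ holds records $x_{i1},\dots,x_{iL}$ in a compact set $\mathcal X\subset\mathbb R^d$, such as a set of clipped gradients. Without loss of generality, $\mathcal X$ affinely spans $\mathbb R^d$. The server estimates the average $\bar x$ of all $NL$ records.

A protocol uses public randomness $U$ and a public transcript $\Pi$. At each step, $U$ and the current transcript determine whether to stop and who speaks next. The speaker appends a bit, which may also depend on its records and private coins. The estimate $\hat x$ is a function of $Y=(U,\Pi)$. It may be biased, and the number of rounds is unrestricted.

**Definition 1.** For an integer $B\ge1$, a protocol *uses $B$ bits* if $\mathbb E|\Pi|\le NB$ on every input. It is *$(\epsilon,\delta)$-private* if
$$\Pr_D(Y\in E)\le e^\epsilon\Pr_{D'}(Y\in E)+\delta$$
for every event $E$ and all inputs $D,D'$ that differ in one record.

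Let $R(B)$ be the infimum of $\sup_D\mathbb E\|\hat x-\bar x\|^2$ over private protocols that use $B$ bits. Define $R_{\rm com}(B)$ by dropping privacy, and let $R_{\rm priv}=\inf_BR(B)$.

Throughout, $0<\epsilon\le1$, unmarked norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line. Put
$$n=L\epsilon,\qquad b=\min\{B,n\},\qquad \lambda=\log_2(1/\delta).$$
Let $r$ be the radius of the smallest ball containing $\mathcal X$. Following [12], let
$$\Gamma=\max_P\ \operatorname{tr}\big(\operatorname{Cov}(P)^{1/2}\big),$$
where $P$ ranges over distributions on $\mathcal X$. The ratio $\Gamma^2/r^2$ is an effective dimension. It is at most $d$ by Cauchy–Schwarz, and it equals $d$ for every $\ell_p$ ball.

**Assumption 1 (High dimension and many clients).** With $c_0=10^{-6}$,
$$n\ge1,\qquad 0<\delta\le\frac1{3Ld},\qquad b\le c_0\frac{\Gamma^2}{r^2},\qquad Nnb\ge d^2 .$$

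To *round $a$ at step $\Delta$* is to replace it by one of the two nearest multiples of $\Delta$, chosen at random with mean $a$. This adds variance at most $\Delta^2/4$. We send $k\Delta$ in signed unary code with $|k|+2$ bits, at expected cost $2+\mathbb E|a|/\Delta$.

## IV. Residual Aided Private Quantization

We first describe residual aided quantization (RQ), which turns any $B$-bit protocol $\mathcal Q$ into a private one. We then show that no protocol does substantially better.

### A. RQ scheme

The scheme uses coordinates given by the following form of the duality in [12]. All proofs are in the Appendix.

**Proposition 1 (Geometry of the domain).** The maximum defining $\Gamma$ is attained by a finitely supported $P$ with mean $\mu$ and nonsingular covariance $\Sigma$. The matrix $A=\sqrt\Gamma\,\Sigma^{1/4}$ satisfies $\|A\|_F=\Gamma$, and $\|A^{-1}(x-\mu)\|\le1$ for all $x\in\mathcal X$.

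Let $K$ be the convex hull of $A^{-1}(\mathcal X-\mu)$. Its Gaussian width is
$$w=\mathbb E\sup_{z\in K}\langle\zeta,z\rangle\le\sqrt{2\ln|\mathcal X|},\qquad \zeta\sim\mathcal N(0,I).$$
Each client proceeds independently as follows.

**Step 1: Private projection.** Let $\bar z\in K$ be the average of the vectors $A^{-1}(x_{il}-\mu)$. Compute the projection $\hat z$ of $\bar z+\sigma\zeta$ onto $K$, where $\sigma=C\sqrt\lambda/n$ and $\zeta$ is secret.

**Step 2: Quantization.** Draw $L$ independent synthetic records from a distribution on $\mathcal X$ with mean $\mu+A\hat z$, chosen as a function of $\hat z$. Take part in $\mathcal Q$ with these records.

**Step 3: Residual correction.** Let $G_1,\dots,G_B$ be public standard Gaussian vectors, and let $e=\bar z-\hat z$. Compute
$$a_j=\langle G_j,e\rangle+\mathcal N(0,\sigma_1^2),\qquad \sigma_1^2=C\lambda(B+\lambda)/n^2,$$
with independent secret noise. Round each $a_j$ at step $\Delta=(\sigma w+\sigma_1^2)^{1/2}$ and send the result $\hat a_j$.

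The server computes $\hat e=B^{-1}\sum_j\hat a_jG_j$ for each client. It adds the average of the vectors $A\hat e$ to the output of $\mathcal Q$. It never needs to recover an individual $\hat z$. If $\mathcal Q$ is unbiased and takes one round, the same is true of RQ.

### B. Privacy guarantee of the RQ scheme

**Lemma 1.** RQ is $(\epsilon,\delta)$-private and uses $4B$ bits.

### C. Inherent cost of privacy per bit

A non-private message can name a record, which concentrates the server's posterior on a rare value. A private message can change that posterior only by a bounded factor, apart from a failure term of order $\delta$. This has the following consequence.

**Lemma 2 (Information per bit).** Let $X$ take finitely many values. Suppose the conditional laws $M_x$ of $Y$ satisfy $M_x(E)\le e^\epsilon M_{x'}(E)+\delta$ for all $x,x',E$. Let $\phi=\phi(X)$ satisfy $\mathbb E\phi=0$, $\mathbb E\phi\phi^\top\preceq I$ and $\|\phi\|^2\le2d$. Then, with information measured in nats,
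$$\mathbb E\big\|\mathbb E[\phi\mid Y]\big\|^2\le\min\{12\,I(X;Y),\ 8\epsilon^2\}+16d\delta .$$

Without privacy, the coefficient 12 can become $(d-1)/\ln d$. To see this, take $X$ uniform on $d$ symbols, $\phi$ its whitened indicator vector, and $Y=X$.

### D. Performance Analysis

**Theorem 1 (Optimal trade-off).** Under Assumption 1, every domain $\mathcal X$ satisfies the following.

**Achievability:** RQ gives
$$R(4B)\le3R_{\rm com}(B)+C\big(w\sqrt\lambda+\lambda^2\big)\frac{\Gamma^2}{Nnb}.$$

**Converse:**
$$R(B)\ge c\Big(R_{\rm com}(B)+\frac{\Gamma^2}{Nnb}\Big).$$

Gaussian noise with covariance $\sigma^2AA^\top$ shows that $R_{\rm priv}\le C\lambda\Gamma^2/(Nn^2)$. If $n\le c_0\Gamma^2/r^2$, the converse also gives $R_{\rm priv}\ge c\Gamma^2/(Nn^2)$. In this range, Theorem 1 is the law (1).

- **Fixed privacy requirement.** Reaching the error $\Gamma^2/(Nn^2)$ requires $\Omega(L\epsilon)$ bits per client, however compressible the domain is without privacy.
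- **Fixed communication budget.** The privacy term decays as $L^{-2}$ until $L=B/\epsilon$. Beyond that point it decays only as $L^{-1}$.

The factor $w\le\sqrt{2\ln|\mathcal X|}$ cannot be replaced by a smaller power of $\ln|\mathcal X|$.

**Theorem 2 (Sharpness).** For every $\eta\in(0,1/2)$ there is $c_\eta>0$ with the following property. For all large $m$, there are a domain with $|\mathcal X|\le2^m$ and parameters satisfying Assumption 1 with $\lambda=O(\log m)$, for which
$$R(4B)\ge c_\eta\,m^{1/2-\eta}\Big(R_{\rm com}(B)+\frac{\Gamma^2}{Nnb}\Big).$$

## V. Applications

**Clipped gradients.** For norm balls, a different quantizer removes the dependence on $w$.

**Theorem 3.** Let $\mathcal X$ be the unit $\ell_p$ ball, $1\le p\le\infty$. Then $\Gamma^2=\max\{d,d^{2-2/p}\}$. Suppose Assumption 1 holds and $d/N\le B\le c_0d$. Then
$$cV\le N\,R(B)\le C\lambda^7V,\qquad V=\frac{d^{2-2/p}}{B}+\frac{\Gamma^2}{L\epsilon B}+\frac{\Gamma^2}{L^2\epsilon^2}.$$
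The upper bound is attained by an unbiased one-round quantizer that runs in polynomial time.

Up to logarithms, the first term of $V$ is achievable under the bit budget alone, by sampling coordinates. The third is achievable under privacy alone. For $p\ge2$, the middle term is at most the first. For $p<2$, it exceeds both others by the factor $d^{1/p-1/2}$ when $B=1$ and $L\epsilon=d^{1/p-1/2}$.

**Distribution estimation.** Now let the records be independent samples from an unknown distribution $\mathbf p$ on $d\ge2$ symbols. In the rest of this section, the expectation in the bit budget includes the sampling. Privacy is still required on every input. Assumption 1 is not needed.

**Theorem 4.** Let $\beta=\min\{B,L\epsilon^2,d\}$ and $0\le\delta\le\min\{1/L,\epsilon^2\}/d$. If $N\ge C(d/\beta)\log(2L)$, then over private protocols that use $B$ bits,
$$\inf\ \sup_{\mathbf p}\ \mathbb E\|\hat{\mathbf p}-\mathbf p\|_1=\Theta\Big(\min\Big\{1,\frac d{\sqrt{NL\beta}}\Big\}\Big).$$
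The lower bound holds for every $N$. The upper bound holds with $\delta=0$.

Without privacy, the rate for $L2^B<d$ and large $N$ is $d/\sqrt{NL2^B}$ for fixed-length messages [9]. Thus privacy replaces $2^B$ by at most $B$, even when privacy alone is inexpensive.

**Corollary 1 (Separation).** Let $\epsilon=1$, $L=\lceil\sqrt d\rceil$, $B=\lceil\log_2(2d+1)\rceil$, $0\le\delta\le1/(Ld)$ and $0<\alpha\le c$. Consider either of these tasks with i.i.d. records:

1. estimating a distribution on $d$ symbols to expected $\ell_1$ error $\alpha$;
2. minimizing the population risk on $[-1,1]^d$ to expected excess $\alpha$, for differentiable convex losses whose gradients have $\ell_1$ norm at most 3.

In the worst case, the number of clients required is as follows.

| Constraint | Clients |
|---|---|
| Bit budget only | $O(d/\alpha^2)$ |
| Privacy only | $O(d/\alpha^2)$ |
| Both | $\Omega\big(d^{3/2}/(\alpha^2\log d)\big)$ |

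## VI. Conclusion

When clients hold many records, a budget of $B<L\epsilon$ bits multiplies the cost of privacy by $L\epsilon/B$. Interaction does not avoid this loss, and any quantizer can be made private at nearly this price. We have not determined the optimal powers of $\log(1/\delta)$. The case $\epsilon>1$ also remains open, as does the general law outside Assumption 1.

## Appendix

### A. Proof of Proposition 1

The first two moments of $P$ range over the convex hull of the compact set $\{(x,xx^\top):x\in\mathcal X\}$. Hence a maximizer exists, and Carathéodory's theorem gives one with finite support.

Fix $x\in\mathcal X$ and put $y=x-\mu$. Mixing $P$ with mass $t$ at $x$ gives covariance $(1-t)(\Sigma+tyy^\top)$.

If $\Sigma$ were singular, some such $y$ would lie outside its range. Adding $tyy^\top$ lowers no eigenvalue and raises a zero eigenvalue to order $t$. The objective would gain order $\sqrt t$ and lose only $O(t)$, a contradiction.

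So $\Sigma$ is nonsingular. The derivative of the objective at $t=0$ is $\frac12(y^\top\Sigma^{-1/2}y-\Gamma)$, which must be nonpositive. Thus
$$y^\top\Sigma^{-1/2}y\le\Gamma,\tag{2}$$
which says that $\|A^{-1}y\|\le1$. Finally, $\|A\|_F^2=\Gamma\operatorname{tr}\Sigma^{1/2}=\Gamma^2$. ∎

### B. Proof of Lemma 1

For $\epsilon'<1$, a query of Euclidean sensitivity $S$ becomes $(\epsilon',\delta')$-private after adding Gaussian noise of standard deviation greater than $S\sqrt{2\ln(1.25/\delta')}/\epsilon'$. Privacy parameters add under adaptive composition [21].

Fix neighboring inputs. They change one client's $\bar z$ by a fixed vector $v$ with $\|v\|\le2/L$. Hence $\hat z$ is $(\epsilon/2,\delta/3)$-private.

The tail bound $\Pr(\chi^2_B>2B+3y)\le e^{-y}$ shows that
$$\sum_j\langle G_j,v\rangle^2\le C(B+\lambda)/L^2$$
except with probability $\delta/3$. For such $G$ and any fixed $\hat z$, the vector $(a_j)$ is $(\epsilon/2,\delta/3)$-private for this pair of inputs. Therefore $(G,\hat z,a)$ is $(\epsilon,\delta)$-private. Everything the client sends is post-processing of this triple.

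The projection inequality $\langle\bar z+\sigma\zeta-\hat z,\bar z-\hat z\rangle\le0$ gives $\|e\|^2\le\sigma\langle\zeta,\hat z-\bar z\rangle$. Hence
$$\mathbb E\|e\|^2\le\sigma w.\tag{3}$$
So $\mathbb Ea_j^2\le\Delta^2$, and Step 3 costs at most $3B$ expected bits per client. ∎

### C. Proof of Lemma 2

Let $Q$ and $M$ be the laws of $X$ and $Y$. Put $f(x,y)=(dM_x/dM)(y)$, and let $\tilde f$ be $f$ clipped to $[e^{-\epsilon},e^\epsilon]$.

By averaging, the privacy inequality holds between $M_x$ and $M$ in both directions. Applying it to $\{f>e^\epsilon\}$ and $\{f<e^{-\epsilon}\}$ gives
$$\mathbb E_M|f(x,Y)-\tilde f(x,Y)|\le2\delta\quad\text{for each }x.\tag{4}$$
Since $\mathbb E\phi=0$,
$$\mathbb E[\phi\mid Y=y]=\mathbb E_Q[\phi(\tilde f-1)]+\mathbb E_Q[\phi(f-\tilde f)].\tag{5}$$

By Cauchy–Schwarz in each direction, the first term has squared norm at most $\mathbb E_Q(\tilde f-1)^2$. This is at most $4\epsilon^2$.

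For a second bound, let $h(t)=t\ln t-t+1$. We have $h(1)=h'(1)=0$ and $h''\ge1/3$ on $(0,3]$. Also, $\tilde f$ lies between $1$ and $f$. Hence $(\tilde f-1)^2\le6h(\tilde f)\le6h(f)$, and $\mathbb E_M\mathbb E_Qh(f)=I(X;Y)$.

For the last term of (5), note that $\mathbb E_Q|f-\tilde f|\le\mathbb E_Q|f-1|\le2$. Its squared norm is therefore at most $4d\,\mathbb E_Q|f-\tilde f|$. By (4), this has mean at most $8d\delta$. The inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ finishes the proof. ∎

### D. From Information to Risk

Suppose each client's input is generated independently from its own $k$ i.i.d. draws $\omega_{il}\sim P_\theta$. Let $\phi$ be the score of one draw. The trace of the Fisher information in $Y$ is
$$J(\theta)=\mathbb E\Big\|\sum_{i,l}\mathbb E[\phi(\omega_{il})\mid Y]\Big\|^2 .$$

Given $U$, the probability of a transcript is a product with one factor for each client. Different clients' draws therefore remain independent given $Y$. For $S_i=\sum_l\phi(\omega_{il})$ and $i\ne j$, it follows that
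$$\mathbb E\big\langle\mathbb E[S_i\mid Y],\mathbb E[S_j\mid Y]\big\rangle=\mathbb E\langle S_i,S_j\rangle=0.$$
Transcripts are also prefix-free given $U$. Using Cauchy–Schwarz within each client and the independence of the draws, we obtain
$$J(\theta)\le k\sum_{i,l}\mathbb E\big\|\mathbb E[\phi(\omega_{il})\mid Y]\big\|^2,\qquad \sum_{i,l}I(\omega_{il};Y)\le H(\Pi\mid U)\le NB.\tag{6}$$

Suppose Lemma 2 applies to each draw, with $\delta\le\min\{1/k,\epsilon^2\}/d$. Then (6) and the trivial bound $J\le Nkd$ give
$$J(\theta)\le28Nk\min\{B,k\epsilon^2,d\}.\tag{7}$$

**Lemma 3.** Under a probability measure $P$, let $x(\omega),s(\omega)\in\mathbb R^d$ be bounded, and let $\mu=\mathbb Ex$. Suppose
$$\mathbb Ess^\top\preceq I,\qquad\|s\|^2\le2d,\qquad\langle x-\mu,s\rangle\ge0 .$$
Put $\gamma=\mathbb E\langle x-\mu,s\rangle$. For $0<\tau^2\le1/(2d)$ and $\theta\in[-\tau,\tau]^d$, define
$$\frac{dP_\theta}{dP}=1+\frac14\big(\sin\langle\theta,s\rangle-\mathbb E_P\sin\langle\theta,s\rangle\big)\in\Big[\frac12,\frac32\Big].$$
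Then, under $P_\theta$, the score $\phi$ satisfies the three conditions of Lemma 2. It also satisfies $|\langle v,\phi\rangle|\le(|\langle v,s\rangle|+1)/2$ for unit $v$. Every estimate $\hat\mu(Y)$ of $\mu(\theta)=\mathbb E_\theta x$ obeys
$$\sup_\theta\mathbb E\|\hat\mu-\mu(\theta)\|^2\ge\frac{(\gamma/8)^2}{\sup_\theta J(\theta)+\pi^2d/\tau^2}.$$

*Proof.* The claims about the score follow from
$$\phi=\frac{s\cos\langle\theta,s\rangle-\mathbb E_P[s\cos\langle\theta,s\rangle]}{4\,dP_\theta/dP}.$$

Give the coordinates of $\theta$ independent densities $\tau^{-1}\cos^2(\pi\theta_j/2\tau)$. Each has Fisher information $\pi^2/\tau^2$. Let $Z$ be the gradient in $\theta$ of the log joint density of $(\theta,Y)$. The likelihood is smooth and the prior vanishes on the boundary, so integration by parts gives
$$\mathbb E\langle\hat\mu-\mu(\theta),Z\rangle=\mathbb E\operatorname{div}\mu(\theta).$$
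By Cauchy–Schwarz,
$$\mathbb E\|\hat\mu-\mu(\theta)\|^2\ge\frac{(\mathbb E\operatorname{div}\mu(\theta))^2}{\mathbb EJ(\theta)+\pi^2d/\tau^2}.\tag{8}$$

Here $\operatorname{div}\mu(\theta)=\frac14\mathbb E_P[\langle x-\mu,s\rangle\cos\langle\theta,s\rangle]$. The prior mean of the cosine is at least $1-\tau^2\|s\|^2/2\ge1/2$. Hence $\mathbb E\operatorname{div}\mu(\theta)\ge\gamma/8$. ∎

### E. Proof of Theorem 1

**Step 1: Achievability.** Given $e$, the vectors $\hat a_jG_j$ are independent with mean $e$. Moreover,
$$\mathbb E\big[\|AG_j\|^2\langle G_j,e\rangle^2\mid e\big]=\Gamma^2\|e\|^2+2\|Ae\|^2\le3\Gamma^2\|e\|^2 .$$
With (3), this gives
$$\mathbb E\|A(\hat e-e)\|^2\le\frac{4\Gamma^2\Delta^2}{B}\le C\big(w\sqrt\lambda+\lambda^2\big)\frac{\Gamma^2}{nb}.$$
These errors are centered and independent across clients, so averaging divides the bound by $N$.

The total error has two other parts. One is the error of $\mathcal Q$ on the synthetic records. The other is their sampling error, whose mean square is at most $r^2/(NL)\le\Gamma^2/(Nnb)$. Bound the square of the sum by three times the sum of squares, and take the infimum over $\mathcal Q$.

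**Step 2: A hard family.** Take $P,\mu,\Sigma$ from Proposition 1. Let $H$ project onto the eigenspaces of $\Sigma^{1/2}$ with eigenvalue at least $\Gamma/(2d)$. Set $s=H\Sigma^{-1/2}(x-\mu)$.

Then $\mathbb Ess^\top=H$ and $\langle x-\mu,s\rangle\ge0$. Inequality (2) gives $\|s\|^2\le2d$. Also $\gamma=\operatorname{tr}(H\Sigma^{1/2})\ge\Gamma/2$. We use Lemma 3 with $\tau^2=1/(2d)$.

Let $k=\lceil n\rceil$ and $g=\lfloor L/k\rfloor$, so that $g\epsilon\le1$ and $kg\ge L/2$. Give each client $k$ draws from $P_\theta$, each repeated $g$ times. Fill the remaining positions with a fixed point of $\mathcal X$.

Applying the privacy inequality $g$ times shows that the protocol is $(1,3g\delta)$-private in each draw. Since $3g\delta\le1/(kd)$ and $k\le2n$, inequality (7) gives $J\le112Nnb$.

**Step 3: Converse.** Let the protocol have worst-case error $R$. Remove the contribution of the fixed point from its output and multiply by $L/(kg)\le2$. The result estimates $\mu(\theta)$ with mean squared error at most $8R+2r^2/(Nk)$. Lemma 3 and $d^2\le Nnb$ yield
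$$8R+\frac{2r^2}{Nn}\ge\frac{\Gamma^2}{256\cdot132\,Nnb}.$$
Since $r^2\le c_0\Gamma^2/b$, we obtain $R\ge c\Gamma^2/(Nnb)$. Also $R\ge R_{\rm com}(B)$ by definition. ∎

### F. Proof of Theorem 2

**Step 1: The domain.** Let $d=m^3$ and $\kappa=\lfloor m^{1-\eta}\rfloor$, and fix an even integer $t\ge8/\eta$. Form $d$ subsets of $[m]$, each from $t$ independent uniform draws.

Consider $j\le\kappa$ of the sets. If no element is drawn exactly once among them, then at least half of their $jt$ draws repeat an earlier one. The probability that this happens for some $j$ sets is at most
$$d^j2^{jt}(jt/m)^{jt/2}\le(2^tt^{t/2}/m)^j .$$
For large $m$, the sum over $j\ge1$ is less than one. Fix a family for which it never happens. For uniform $z\in\{\pm1\}^m$, the $d$ parities $z_S=\prod_{j\in S}z_j$ are then $\kappa$-wise independent uniform signs.

Let $\mathcal X$ be the set of these parity vectors. Uniform $z$ gives identity covariance, so $\Gamma=d$ and $r^2=d$. Choose
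$$g=\lceil m^{1/2-\eta}\rceil,\quad\epsilon=1,\quad\delta=m^{-5},\quad B=m,\quad L=gm,\quad N\ge d^2 .$$
Assumption 1 holds for large $m$. Sending one random record shows that
$$R_{\rm com}(B)\le\frac dN\le\frac{d^2}{Ngm^2}=\frac{\Gamma^2}{Nnb}.$$
It therefore suffices to prove $R(4B)\ge c_\eta d^2/(Nm^2)$.

**Step 2: A hard family.** Let $P$ be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^m$. Given $\omega$, generate a group of $g$ independent records from vectors $z$ whose coordinates are independent with means $\cos\omega_j$. The conditional mean of a record is $\psi(\omega)$, where $\psi_S=\prod_{j\in S}\cos\omega_j$.

Under $P$, the signs of the $\psi_S$ are $\kappa$-wise independent and independent of their magnitudes. Thus Lemma 3 applies with $x=s=\psi$, $\gamma\ge2^{-t}d$ and $\tau^2=1/(2d)$. Give each client $m$ groups, with independent $\omega\sim P_\theta$.

For unit $v$ and even $q\le\kappa$, Khintchine's inequality gives $\mathbb E_P\langle v,\psi\rangle^q\le q^{q/2}$. By Lemma 3 and Markov's inequality, $W=\langle v,\phi\rangle$ therefore satisfies
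$$P_\theta(|W|>u)\le Ce^{-cu^2}\qquad(0\le u\le\sqrt\kappa).\tag{9}$$

**Step 3: The posterior of a group is nearly bounded.** Fix $\theta$ and one group. Let $M$ be the law of $Y$, and let $M_\omega$ be its law given this group's $\omega$. The density $f_y(\omega)=(dM_\omega/dM)(y)$ is a trigonometric polynomial in $\omega$.

For almost every $\omega$, the score $\xi$ of one vector $z$ with respect to $\omega$ has identity covariance, and
$$\nabla f_y(\omega)=f_y(\omega)\sum_{l=1}^g\mathbb E[\xi(z^{(l)})\mid Y=y,\omega].$$
Apply (4) and (5) to each $z^{(l)}$, conditionally on $\omega$. The first term of (5) has norm at most $2$. The second has expected norm at most $2\delta\,\mathbb E\|\xi\|\le2\delta\sqrt m$. Consequently,
$$\int\big(\|\nabla f_y(\omega)\|-2gf_y(\omega)\big)_+\,dM(y)\le2g\delta\sqrt m.\tag{10}$$

The measure $P$ is a $\sqrt{2\pi}$-Lipschitz image of the standard Gaussian. By Gaussian isoperimetry [22], a set of $P$-measure $a\le1/2$ has boundary measure at least $ca\sqrt{\ln(1/a)}$. Also $P(f_y>T)\le2/T$, because $\mathbb E_\theta f_y=1$. For $T\ge4$, the coarea formula now gives
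$$\mathbb E_P\big[\|\nabla f_y\|\mathbf 1_{f_y>T}\big]\ge c\sqrt{\ln(T/2)}\ \mathbb E_P(f_y-T)_+ .$$

Put $F(T)=\int\mathbb E_P[f_y\mathbf 1_{f_y>T}]\,dM(y)\le1$. Since $(f-T)_+\ge\frac12f\mathbf 1_{f>2T}$, inequality (10) implies
$$c\sqrt{\ln(T/2)}\,F(2T)\le2g\big(F(T)+\delta\sqrt m\big).$$
For $T\ge e^{Cg^2}$, this gives $F(2T)\le\frac12(F(T)+\delta\sqrt m)$. After $g^2$ doublings we reach a value $T_*=e^{O(g^2)}$ with
$$F(T_*)\le2^{-g^2}+\delta\sqrt m.\tag{11}$$

**Step 4: Information per bit.** By (9), $W'=W\mathbf 1_{|W|\le\sqrt\kappa}$ is sub-Gaussian with an absolute constant. The transportation lemma [22] states that such a variable satisfies
$$|\mathbb E_\theta[W'(f-1)]|\le C\sqrt{\mathbb E_\theta[f\ln f]}$$
for every density $f$ with respect to $P_\theta$. For the remainder, $|W|\le\sqrt{2d}$ and (9) give
$$|\mathbb E_\theta[(W-W')(f_y-1)]|\le\sqrt{2d}\,\big(CT_*e^{-c\kappa}+\mathbb E_\theta[f_y\mathbf 1_{f_y>T_*}]\big).$$

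Both bounds are uniform in $v$, and the last expectation is at most one. Take the supremum over $v$, square, and average over $y$. Using (11) and $g^2=o(\kappa)$, we obtain for large $m$
$$\mathbb E\|\mathbb E[\phi\mid Y]\|^2\le CI(\omega;Y)+Cd\big(e^{-c\kappa}+2^{-g^2}+\delta\sqrt m\big)\le CI(\omega;Y)+1 .$$

Now (6), with $k=m$ and budget $4m$, gives $J\le CNm^2$. The empirical mean is within mean square $d/(Nm)$ of $\mu(\theta)$. Lemma 3 yields
$$2R(4B)+\frac{2d}{Nm}\ge c\,4^{-t}\frac{d^2}{Nm^2}.$$
Since $d=m^3$, the second term on the left is negligible. ∎

### G. Proof of Theorem 3

Here $r=\max\{1,d^{1/2-1/p}\}$. The uniform distributions on $\{\pm e_j\}$ and on $\{\pm d^{-1/p}\}^d$ show that $\Gamma^2=dr^2$.

**Step 1: Lower bound.** Theorem 1 supplies the last two terms of $V$. The first follows from a standard argument.

Give each client $L$ copies of $d^{-1/p}\omega$, where $\omega\in\{\pm1\}^d$ has independent coordinates with means $\theta_j\in[-\frac12,\frac12]$. The score has coordinates $(\omega_j-\theta_j)/(1-\theta_j^2)$. Pinsker's inequality gives
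$$\mathbb E(\mathbb E[\omega_j\mid Y]-\theta_j)^2\le2I(\omega_j;Y).$$
As in (6), we get $J\le4NB$. Inequality (8) with $\tau=1/2$ gives
$$2R_{\rm com}(B)+\frac{2d^{1-2/p}}N\ge\frac{d^{2-2/p}}{4NB+4\pi^2d}.$$
The claim follows from $d/N\le B\le c_0d$.

**Step 2: The quantizer.** Divide all records by $r$. Then $\|x\|_2\le1$ and $\|x\|_1\le a:=d^{1-1/p}/r\in[1,\sqrt d]$.

Let $k_*=\lceil\log_2\sqrt d\rceil$ and $t_k=2^{-k}$. Split each record into layers $0,\dots,k_*$. Layer $k<k_*$ keeps the entries with magnitude in $(t_k/2,t_k]$, and layer $k_*$ keeps the rest. Layer $k$ has entries of magnitude at most $t_k$ and $\ell_1$ norm at most $a_k=\min\{a,2/t_k\}$. Put
$$T=\min\{B,\lfloor n^2\rfloor\},\quad u=n\min\{1,n/T\},\quad m_k=\lceil ua_k/t_k\rceil,\quad\rho=c/\lambda^2 .$$
Then $1\le u\le n$ and $nb/2\le Tu\le n^2$. Also $m_k\le2ua_k/t_k\le4Ld$.

For each layer, make $T$ independent draws of the following kind.

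- Choose a public uniform hash $h:[d]\to[m_k]$ and public uniform signs $\sigma_j$.
- Secretly choose a uniform record, and let $x$ be its layer $k$.
- With probability $\rho|x_j|/a_k$ for each $j$, output the cell $(h(j),\sigma_j\operatorname{sgn}x_j)$. With the remaining probability, output a uniform cell of $[m_k]\times\{\pm1\}$.

The server decodes a cell $(i,\varsigma)$ as $(a_k/\rho)\,\varsigma\sum_{j:h(j)=i}\sigma_je_j$. Averaging over the signs shows that this is unbiased for the mean of the layer. Its second moment is at most
$$(a_k/\rho)^2(1+d/m_k)\le\rho^{-2}(a^2+2d/u).$$

There are at most $2\lambda$ layers, and a cell takes at most $3\lambda$ bits. Send each draw with probability $1/(6\lambda^2)$, decided by a public coin, and rescale accordingly. This uses $B$ bits. After averaging the draws and summing the layers, each client's estimate has variance at most
$$C\lambda^7\Big(\frac{a^2}T+\frac d{Tu}\Big)\le C\lambda^7\Big(\frac{a^2}B+\frac d{nb}\Big).$$
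Here we used $a^2/T\le2d/n^2$ when $T<B$. Multiplying by $r^2/N$ gives the stated error.

**Step 3: Privacy.** Fix neighboring inputs, and consider one draw in layer $k$. For either of the two differing records, define the load of a cell as the sum of $|x_j|$ over the coordinates mapped to it.

The load is a sum of independent variables in $[0,t_k]$, with mean at most $a_k/(2m_k)\le t_k/2$. Hence $\Pr(\text{load}>yt_k)\le e^{1-y}$. By a union bound, all these loads in all draws are at most $C\lambda t_k$, except with probability $\delta/2$. Fix public randomness with this property.

Let $q,q'$ be the laws of the cell under the two inputs. Both are at least $1/(4m_k)$ everywhere, and
$$\|q-q'\|_1\le\frac{2\rho}L,\qquad\|q-q'\|_\infty\le\frac{C\rho\lambda t_k}{La_k}.$$
The privacy loss $Z=\ln(q/q')$ therefore satisfies
$$|Z|\le\frac{|q-q'|}{\min\{q,q'\}}\le\epsilon_0:=\frac{C\rho\lambda u}L\le C\rho\lambda\epsilon\le1 .$$
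It follows that $\mathbb E_qZ\le\sum(q-q')Z\le2\rho\epsilon_0/L$ and $\mathbb E_qZ^2\le4\rho\epsilon_0/L$.

Over the at most $2\lambda T$ independent draws, the total loss has mean and variance at most
$$v=8\lambda T\rho\epsilon_0/L\le C\rho^2\lambda^2\epsilon^2 .$$
By Bernstein's inequality, the total loss is at most $v+C\sqrt{v\lambda}+C\epsilon_0\lambda$, except with probability $\delta/2$. This is at most $\epsilon$ when the constant in $\rho$ is small. Hence the quantizer is $(\epsilon,\delta)$-private. ∎

### H. Proof of Theorem 4

Identify symbol $j$ with $e_j$, and write $\mathbf u=(1/d,\dots,1/d)$.

**Step 1: Lower bound.** Apply Lemma 3 with $P$ uniform and $s=\sqrt d\,(x-\mathbf u)$. Here $\gamma\ge\sqrt d/2$. By (7), $J\le J_0:=28NL\beta$. Choose $\tau^2=\min\{d/J_0,1/(2d)\}$. Every estimator then satisfies
$$\sup_\theta\mathbb E\|\hat{\mathbf p}-\mathbf p_\theta\|^2\ge c\tau^2.\tag{12}$$

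Since $|\langle\theta,s\rangle|\le2\tau\sqrt d$, we have $\|\mathbf p_\theta-\mathbf u\|_\infty\le t:=\tau/\sqrt d$. Clipping $\hat{\mathbf p}$ to this box does not increase its $\ell_1$ error. After clipping,
$$\|\hat{\mathbf p}-\mathbf p_\theta\|^2\le2t\|\hat{\mathbf p}-\mathbf p_\theta\|_1 .$$
So the $\ell_1$ risk is at least $c\tau\sqrt d$, as claimed.

**Step 2: One refinement.** Let $m=\lceil\beta\rceil\le\min\{B,d\}$ and $\nu=1/L+8m/n^2$. Suppose earlier clients have produced a public estimate $\mathbf q$ with $\mathbb E\|\mathbf q-\mathbf p\|^2\le v$, for a known number $v$.

A fresh client has empirical distribution $\bar{\mathbf p}$. With a fresh public hash $h:[d]\to[m]$ and signs $\sigma_j$, it computes
$$S_i=\sum_{j:h(j)=i}\sigma_j(\bar p_j-q_j)+\mathrm{Lap}(2/n),\qquad i\in[m].$$
For every hash, the $\ell_1$ sensitivity is at most $2/L$. Hence $S$ is $(\epsilon,0)$-private [21].

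We have $\mathbb E\|S\|^2\le v+\nu$. Rounding at step $\Delta=\sqrt{(v+\nu)/m}$ therefore costs at most $3m$ expected bits. From the rounded values $\hat S_i$, the server forms $\hat p_j=q_j+\sigma_j\hat S_{h(j)}$. This is unbiased for $\mathbf p$ given $\mathbf q$, and
$$\mathbb E\|\hat{\mathbf p}-\mathbf p\|^2\le\frac1L+\frac dm\Big(v+\frac1L\Big)+\frac{8d}{n^2}+\frac{d\Delta^2}4\le\frac{3d(v+\nu)}m .$$

**Step 3: Iteration.** Start with $\mathbf q=0$ and $v=1$. Averaging $\lceil6d/m\rceil$ fresh clients replaces $v$ by $(v+\nu)/2$. After $\lceil\log_2L\rceil$ stages we have $v\le2\nu$, and at most $N/6$ clients have spoken.

A final stage with $\lfloor N/6\rfloor$ clients gives mean squared error at most
$$\frac{Cd\nu}{mN}\le\frac{Cd}{NL\beta}.$$
Cauchy–Schwarz gives the $\ell_1$ bound $Cd/\sqrt{NL\beta}$. When this exceeds a constant, output $\mathbf u$ instead. Each client speaks at most once, and the expected total length is at most $(N/3)\cdot3m\le NB$. ∎

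### I. Proof of Corollary 1

**Distribution estimation.** Without privacy, each client sends one sample, giving $\ell_1$ error at most $\sqrt{d/N}$. Without a bit budget, each client adds $\mathrm{Lap}(2/L)$ noise to its empirical distribution and rounds at step $1/L$. Since $L^2\ge d$, the error is $O(\sqrt{d/N})$. Under both constraints, Theorem 4 requires $N\ge cd^2/(\alpha^2LB)$.

**Convex learning.** Use one fresh client for each step of averaged projected SGD, started at the origin. With unbiased gradients of second moment $O(1)$, the expected excess risk is $O(\sqrt{d/N})$.

Without privacy, a client with gradient $g$ sends $3\operatorname{sgn}(g_j)e_j$ with probability $|g_j|/3$ for each $j$, and zero otherwise. This takes $B$ bits. Without a bit budget, it adds $\mathrm{Lap}(6/L)$ noise to its batch gradient and rounds at step $1/L$. This is $(1,0)$-private. Both estimates have second moment $O(1)$.

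For the lower bound, take $\mathbf p_\theta$, $\tau$ and $t\le1/d$ from Appendix H. Use the loss
$$l(y;x)=\tfrac t2\|y\|^2-\langle y,x-\mathbf u\rangle,\qquad y\in[-1,1]^d.$$
Its gradient has $\ell_1$ norm at most $td+2\le3$. The population minimizer $(\mathbf p_\theta-\mathbf u)/t$ lies in the cube, and the excess risk of $y$ is $\|ty+\mathbf u-\mathbf p_\theta\|^2/(2t)$.

By (12), the worst-case expected excess is at least
$$c\tau\sqrt d\ge c\min\{1,d/\sqrt{NLB}\}.$$
Thus $N\ge cd^2/(\alpha^2LB)$ is again necessary. ∎
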